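# Is the centre of the Normal law its mean? A classification on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Normal law proposed in [Pennec, 2004] for a Riemannian manifold is a Gaussian of the exponential chart, with a centre and a concentration matrix. Its centre is called its mean, but the construction only makes it a critical point of the variance. We ask whether it is a minimum for every positive definite concentration matrix.

For simply connected symmetric spaces we give a complete answer. The centre is always a local minimum (a Karcher mean) if and only if the space has non-positive curvature, or is a product of a Euclidean space and compact spaces of rank one. In particular, the property fails on every compact simply connected Lie group with a bi-invariant metric, except the powers of SU(2).

On products of Euclidean spaces, spheres and real projective spaces, we prove that the centre is the unique global minimum (the Fréchet mean). This covers 3D rotations and rigid motions with their usual metrics. On the other projective spaces we only prove that the centre is a strict local minimum.

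**Key-words:** Normal law, Fréchet mean, Karcher mean, symmetric spaces, log-concavity.

## 1 Introduction

In a vector space, a Gaussian centred at $x$ has mean $x$ whatever its covariance. On a manifold the two notions have separate definitions. Following [Pennec, 2004], a *Fréchet mean* is a global minimum of the expected squared distance, and a *Karcher mean* is a local one. The *Normal law* of centre $x$ and concentration matrix $\Gamma>0$ has the density
$$N_{(x,\Gamma)}(p)\ \propto\ \exp\left(-\tfrac12\langle\Gamma\log_xp,\log_xp\rangle\right)$$
with respect to the Riemannian measure.

This law is derived in [Pennec, 2004, Theorem 3] (see also [Pennec, 2006]) by minimizing the information under constraints on the mean and the covariance. The mean enters only through the first order condition $\mathbf E[\log_x\mathbf p]=0$, which a saddle point or a maximum also satisfies. The problem we study is whether $x$ is really a mean of $N_{(x,\Gamma)}$. We work on symmetric spaces, where the geodesic symmetry guarantees the first order condition.

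The isotropic case is known. A decreasing function of the distance has its centre as Fréchet mean on two-point homogeneous spaces [McCormack and Hoff, 2021] and on symmetric spaces [Aveni et al., 2024]; see also [Chen, 2024]. Gibbs laws at low temperature are treated in [Said, 2021]. These results need either isotropy or concentration, and we know of no answer for a general $\Gamma$. It turns out that the isotropic theorem survives in rank one, at least locally, and fails in higher rank.

The rest of this section recalls the geometry we need, for which we refer to [Helgason, 1978]. Section 2 states the results and reduces them to irreducible spaces. Section 3 treats rank one and Section 4 higher rank. The longer computations are in the appendices.

### 1.1 Symmetric spaces and the exponential chart

Let $M=G/K$ be a symmetric space of dimension $n$ with origin $x$, and let $\mathfrak p=T_xM$. We write $D\subset\mathfrak p$ for the domain of the exponential chart and $J(y)\,dy$ for the Riemannian measure in this chart. Both are invariant under $y\mapsto-y$. An even function $f\ge0$ defines a law proportional to $fJ\,dy$ on $D$. Up to a constant factor, its variance is
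$$F(z)=\frac12\int_D\operatorname{dist}(z,\exp y)^2f(y)J(y)\,dy .$$
The Normal law corresponds to $f(y)=\exp(-\frac12\langle\Gamma y,y\rangle)$.

A simply connected symmetric space is the product of a Euclidean space, a space of non-compact type and irreducible compact spaces. Suppose that $M$ is compact. Every vector is $K$-conjugate to a vector of a maximal flat $\mathfrak a\subset\mathfrak p$, whose dimension $\ell$ is the *rank*. For $y\in\mathfrak a$, the Jacobi operator $R_y=R(\cdot,y)y$ vanishes on $\mathfrak a$. It equals $\alpha(y)^2$ on a space $\mathfrak p_\alpha$ of dimension $m_\alpha$, where $\alpha$ runs over the positive restricted roots.

The compact spaces of rank one are the spheres, the real, complex and quaternionic projective spaces, and the Cayley plane.

### 1.2 Jacobian and Hessian

We use the functions
$$w(\alpha)=\frac{\alpha}{\sin\alpha},\qquad k(\alpha)=\alpha\,\frac{w'(\alpha)}{w(\alpha)}=1-\alpha\cot\alpha,\qquad g(\alpha)=\frac{k(\alpha)}{\alpha^2}.$$
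For $|\alpha|<\pi$, the functions $\log w$, $k$ and $g$ are power series in $\alpha^2$. All their coefficients are positive, except for the vanishing constant terms of $\log w$ and $k$.

Let $M$ be compact and simply connected. By [Crittenden, 1962], $D$ is the convex set $\{\|R_y\|<\pi^2\}$. Solving the Jacobi equation gives
$$J(y)=1/\det w\big(\sqrt{R_y}\big),\qquad H_y=\mathrm{Id}-T_y,\qquad T_y=k\big(\sqrt{R_y}\big),$$
where $H_y$ is the Hessian at $x$ of $\frac12\operatorname{dist}(\cdot,\exp y)^2$. Both $J$ and $JH$ extend to entire functions of $y$, and $J=0$ on $\partial D$.

**Lemma 1 (Integration by parts)**
*Let $M$ be compact and simply connected. For a smooth function $\varphi$, a subspace $E\subset\mathfrak p$ and a vector $v$,*
$$\int_{E\cap D}(\dim E-\operatorname{tr}T_y)\,\varphi J=-\int_{E\cap D}\langle y,\nabla\varphi\rangle J,\tag{1}$$
$$\int_D\langle H_yv,\nabla\varphi\rangle J=0.\tag{2}$$

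**Proof:** Since $\langle y,\nabla\log J\rangle=-\operatorname{tr}T_y$, equation (1) is the divergence theorem for $\varphi Jy$.

The field $H_yv=\sqrt{R_y}\cot\sqrt{R_y}\,v$ is the expression in the chart of the Killing field of transvections along $v$. Hence $\operatorname{div}(JHv)=0$. At almost every point of $\partial D$, the normal $\nu$ is orthogonal to the $K$-orbit, so that $R_y\nu=0$. Then $JH\nu=J\nu=0$, and there is no boundary flux. ■

## 2 The mean of a Normal law

### 2.1 Main results

**Theorem 1 (Classification)**
*Let $M$ be a simply connected Riemannian symmetric space. The centre $x$ is a Karcher mean of $N_{(x,\Gamma)}$ for every $\Gamma>0$ if and only if one of the following holds:*

- *$M$ has non-positive curvature;*
- *$M$ is a product of a Euclidean space, possibly trivial, and compact symmetric spaces of rank one.*

*In these cases $x$ is a strict local minimum of the variance.*

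**Corollary 1 (Compact groups)**
*A compact simply connected Lie group with a bi-invariant metric has this property if and only if it is a product of copies of $\mathrm{SU}(2)$.*

For the global statement, we call $f$ *admissible* if it is positive and even, and $f(y)e^{\varepsilon|y|^2}$ is log-concave for some $\varepsilon>0$. Gaussians are admissible.

**Theorem 2 (Uniqueness of the Fréchet mean)**
*Let $M$ be a Riemannian product of a Euclidean space, circles, round spheres and real projective spaces. For every admissible $f$, the centre $x$ is the unique Fréchet mean. This holds in particular for $N_{(x,\Gamma)}$ with any $\Gamma>0$.*

The theorem covers rotations $\mathrm{SO}(3)=\mathbb{RP}^3$, rigid motions $\mathrm{SO}(3)\times\mathbb R^3$, and the spaces $S^2\times\mathbb R^3$ and $\mathbb{RP}^2\times\mathbb R^3$ of points carrying a direction. The matrix $\Gamma$ may correlate the factors arbitrarily.

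### 2.2 Marginal laws

On a product, the variance is the sum of the variances of the marginal laws. The marginal on the first factor of $M_1\times M_2$ is given by
$$f_1(y_1)=\int_{D_2}f(y_1,y_2)J_2(y_2)\,dy_2 .$$
If $M_2$ is a product of Euclidean spaces, circles and compact spaces of rank one, then $J_2\mathbf 1_{D_2}$ is even and log-concave. Marginals of log-concave functions are log-concave [Prékopa, 1973], so $f_1$ is admissible whenever $f$ is. On a Euclidean factor, an even law has mean $0$. It is therefore enough to prove the positive statements on each compact factor, for all admissible $f$.

### 2.3 A second order test

**Lemma 2 (Test)**
*Let $M$ be compact and simply connected.*

*(a) If $f\geq0$ is even and bounded on $D$, and $\int_D\langle H_yv,v\rangle fJ<0$ for some $v$, then $x$ is not a Karcher mean.*

*(b) If $\int_{E\cap D}\langle H_yv,v\rangle J<0$ for some subspace $E$ and some $v$, then $x$ is not a Karcher mean of $N_{(x,\Gamma)}$ for some $\Gamma>0$.*

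**Proof:** The curvature is non-negative, so the second difference quotients of $t\mapsto\frac12\operatorname{dist}(\exp tv,\exp y)^2$ are at most $|v|^2$. For $y\in D$ they converge at $t=0$ to $\langle H_yv,v\rangle$. Since $F(\exp tv)$ is even in $t$, Fatou's lemma gives $F(\exp tv)<F(x)$ for all small $t\ne0$. This proves (a).

For (b), take $\Gamma=\gamma P_{E^\perp}+\gamma^{-1}\mathrm{Id}$, where $P$ denotes an orthogonal projection. As $JH$ is bounded on $D$, the integral in (a), multiplied by $\gamma^{\operatorname{codim}E/2}$, tends to a positive multiple of the integral in (b) when $\gamma\to\infty$. ■

### 2.4 Proof of the classification

We use Theorem 3 (rank one) and Theorem 4 (higher rank), which are proved in the next two sections.

In non-positive curvature, $F$ is strictly convex and invariant under the geodesic symmetry, so $x$ is its only minimum. The second family of Theorem 1 follows from Section 2.2 and Theorem 3.

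Conversely, suppose that $M$ has an irreducible compact factor of rank at least two. Theorem 4 and a block diagonal $\Gamma$ then give a counterexample.

The only remaining case is $M=M_c\times M_-\times\mathbb R^d$, with $M_c$ compact, $M_-$ of non-compact type, and both non-trivial. Choose unit vectors $u$ and $u'$ tangent to $M_c$ and $M_-$, and take the Gaussian
$$f=\exp\left(-\tfrac\gamma2\big|y_--\langle y_c,u\rangle u'\big|^2-\tfrac1{2\gamma}|y_c|^2-\tfrac12|y_0|^2\right).$$
When $\gamma\to\infty$, its rescaled marginal on $M_c$ converges uniformly to $f_c(y)=J_-(\langle y,u\rangle u')$.

The function $J_-(su')$ is a non-empty product of terms $\sinh(s\alpha)/(s\alpha)$, so it increases strictly with $|s|$. Equation (1) on $M_c$, with $E=\mathfrak p$, gives
$$\int_D\operatorname{tr}H_y\,f_cJ=-\int_D\langle y,\nabla f_c\rangle J<0 .$$
Hence Lemma 2(a) applies to the marginal for large $\gamma$. ■

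## 3 The case of rank one

### 3.1 The centre is a Karcher mean

**Theorem 3 (Local minimum)**
*On a compact simply connected symmetric space of rank one, $x$ is a strict local minimum of $F$ for every admissible $f$.*

**Proof:** Fix a unit vector $v$. Scale the metric so that $R_v$ has eigenvalues $j^2$ on $v^\perp$, with eigenspaces $V_j$ of dimension $m_j$. Here $j\in\{1,2\}$, or only $j=1$ for a sphere. The domain $D$ is a ball of radius $r_0$. Write $r=|y|$ and let $y_j$ be the projection of $y$ on $V_j$.

The quantities $\langle R_yv,v\rangle$ and $|y\wedge v|^2$ are symmetric in $y$ and $v$. Hence the projection of $v$ on the $j$-th eigenspace of $R_y$ has squared norm $|y_j|^2/r^2$, and
$$\langle H_yv,v\rangle=1-\sum_jk(jr)\,|y_j|^2/r^2 .$$

Set $W_j(r)=\int_r^{r_0}k(js)J(s)\,ds/s$, extended by zero beyond $r_0$. Since $rJ'=-J\sum_jm_jk(jr)$, we have $\sum_jm_jW_j=J$. Therefore $J\langle Hv,v\rangle=\sum_j\operatorname{div}_{V_j}(W_jy_j)$, and
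$$\int_D\langle H_yv,v\rangle fJ=-\sum_j\int W_j\,\langle y_j,\nabla f\rangle .\tag{3}$$

Fix $y_j\neq0$ with $|y_j|<r_0$. As a function of $y'\in V_j^\perp$, the weight $W_j(|y_j+y'|)$ is a mixture of indicators of centred balls. Over each such ball, the integral of $f(sy_j+y')$ is even in $s$. By Prékopa's theorem, it is also the product of $e^{-\varepsilon s^2|y_j|^2}$ and a log-concave function of $s$. Its derivative at $s=1$ is therefore negative, as in the inequality of [Anderson, 1955]. So (3) is positive.

It remains to pass from (3) to $F$. The cut locus is a submanifold of codimension at least two, so almost every orbit of the transvections $\tau_t$ along $v$ avoids it. Moreover $\|H\|$ is integrable on $M$. Thus
$$\frac{d^2}{dt^2}F(\exp tv)=\int_M\langle H_{\log p}v,v\rangle\,f(\log\tau_tp)\,dp .$$
By dominated convergence, this tends to (3) as $t\to0$, uniformly in $v$. The first derivative vanishes at $t=0$ by symmetry. ■

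### 3.2 Reduction of Theorem 2 to convex bodies

An admissible $f$ is a mixture of the indicators of its level sets $\{f\ge s\}$. These are symmetric convex bodies, and they shrink to $\{0\}$ as $s\to\max f$. Fix $z\ne x$. It is enough to prove that
$$\int_{\mathcal C\cap D}\left(\operatorname{dist}(z,\exp y)^2-|y|^2\right)J\,dy\ \ge\ 0\tag{4}$$
for every symmetric convex body $\mathcal C$. Indeed, the integrand is positive on the small level sets, which gives $F(z)>F(x)$.

### 3.3 Real projective spaces

This case includes the circle $\mathbb{RP}^1$. We use the following result.

> [Das Gupta et al., 1972, Theorem 2.1] Let $(X',X_0)$ have an elliptically contoured density with scatter matrix $\begin{pmatrix}\Sigma&\lambda c\\ \lambda c^T&1\end{pmatrix}$, positive definite at $\lambda=1$. For a symmetric convex set $\mathcal C'$ and $h>0$, the probability $\Pr(X'\in\mathcal C',\,|X_0|\le h)$ is non-decreasing in $\lambda\in[0,1]$.

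Write the points of the unit sphere as $p=(p_0,p')$, with $x=(1,0)$, so that $p'=y/w(|y|)$. Let $\|\cdot\|$ be the gauge of $\mathcal C$. The condition $y\in\mathcal C$ reads
$$\|p'\|\le|p'|/\arcsin|p'| .$$
The function $s/\arcsin s$ is decreasing and concave, since its derivative at $s=\sin r$ is $-(\tan r-r)/r^2$. So this condition defines a symmetric convex set $\mathcal C'$.

Let $p$ be uniform on the sphere, which is a limit of rotation invariant densities, and let $z=(z_0,z')$ with $z_0\ne0$. The vectors $(p',p_0)$ and $(p',\langle p,z\rangle)$ correspond to $\lambda=0$ and $\lambda=1$, with $\Sigma=\mathrm{Id}$ and $c=z'$. Hence
$$\Pr\big(p'\in\mathcal C',\ |\langle p,z\rangle|\le h\big)\ \ge\ \Pr\big(p'\in\mathcal C',\ |p_0|\le h\big).$$
Since $\operatorname{dist}(z,p)=\arccos|\langle p,z\rangle|$, this gives (4). The case $z_0=0$ follows by continuity. ■

### 3.4 Spheres

Let $n\ge2$ and $z=\exp tv$ with $|v|=1$. By continuity we may assume $0<t<\pi$. Set $\Psi(c)=\frac12(\arccos c)^2$. The formula
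$$-\Psi'(\cos r)=w(r)=\int_0^\infty\frac{ds}{\cosh s+\cos r}\tag{5}$$
shows that $\Psi''$ is positive and decreasing.

We decompose $\mathfrak p$ into the planes containing $v$. In each plane we use coordinates $(a,\rho)=(r\cos\phi,r\sin\phi)$, with $a=\langle y,v\rangle$ and weight $|\rho|^{n-2}$. It suffices to prove (4) in each plane, and we may take the section of $\mathcal C$ to be a polygon. By symmetry, we may replace half the integrand of (4) by its even part
$$\mathcal G=\tfrac12\sum_\pm\Psi(\cos t\cos r\pm\sin t\sin r\cos\phi)-\Psi(\cos r).$$

The proof rests on two lemmas, which are proved in Appendix A. The first is a weighted planar analogue of the dilation inequalities of [Sudakov and Zalgaller, 1974] and [Latała and Oleszkiewicz, 1999].

**Lemma 3 (Dilation of a polygon)**
*Let $\mathcal C$ be a symmetric convex polygon of inradius $r_1>0$, and let $\kappa\ge0$ be an integer. Define $\delta(r)\in[0,\pi/2]$ by requiring that $\{|\cos\phi|\le\cos\delta(r)\}$ and $\{\phi:re^{i\phi}\in\mathcal C\}$ have the same measure for $|\sin\phi|^\kappa d\phi$. Then $\bar a(r)=r\cos\delta(r)$ is continuous, equals $r$ for $r\le r_1$, and is non-increasing for $r\ge r_1$.*

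**Lemma 4 (Transverse monotonicity)**
*For $0<\tau<\pi$, the function*
$$A_\tau=\tfrac12\big[\Psi(c_0-u)-\Psi(c_0+u)\big],\qquad c_0=\cos\tau\cos r,\quad u=a\sin\tau/w(r),$$
*is non-increasing in $\rho$ for fixed $a$, on the region $a\ge0$, $\rho>0$, $r<\pi$.*

**Rearrangement.** Since $\Psi$ is convex, $\mathcal G$ increases with $|\cos\phi|$ on each circle. Take $\kappa=n-2$ in Lemma 3. Replacing $\mathcal C$ by $\mathcal C^*=\{|a|\le\bar a(r)\}$ keeps the measure on each circle, so it can only decrease the integral of $\mathcal G$.

**Integration along the orbits.** We now parameterize the points of the sphere by their components $(b\cos\theta,b\sin\theta)$ along $x$ and $v$. The measure is $d\theta$ times a measure in $b$. By symmetry we may restrict to $0\le\theta\le\pi$.

Fix $b\in(0,1)$ and let $\psi(\theta)=\Psi(b\cos\theta)$. Along this orbit, $r$ and $\rho=w(r)\sqrt{1-b^2}$ increase with $\theta$. Moreover
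$$a=\psi'(\theta),\qquad A_\tau=\tfrac12\big[\psi(\theta+\tau)-\psi(\theta-\tau)\big],\qquad \mathcal G=\int_0^t\partial_\theta A_\tau\,d\tau .$$
The function $\psi''=1-(1-b^2)\Psi''(b\cos\theta)$ increases with $\cos\theta$, and $\cos(\theta+\tau)\le\cos(\theta-\tau)$. So $A_\tau$ is concave in $\theta$ on $[0,\pi]$. It vanishes at both ends.

Consequently, the integral of $\partial_\theta A_\tau$ over the part of the orbit inside $\mathcal C^*$ is
$$\sum\big(A_\tau(\theta')-A_\tau(\theta'')\big),$$
where $(\theta',\theta'')$ runs over the components of the open set $\{a>\bar a(r)\}$. We show that each term is non-negative.

On a component we have $r>r_1$, so Lemma 3 gives
$$a(\theta')=\bar a(r(\theta'))\ge\bar a(r(\theta''))=a(\theta'').$$
Since $a(0)=0$, there is $\theta_*\le\theta'$ with $a(\theta_*)=a(\theta'')$. As $\rho(\theta_*)\le\rho(\theta'')$, Lemma 4 gives $A_\tau(\theta_*)\ge A_\tau(\theta'')$. By concavity, $A_\tau(\theta')\ge A_\tau(\theta'')$. This proves (4), and completes the proof of Theorem 2. ■

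**The exponent two is critical.** The central values of order $\beta$ of [Pennec, 2004] minimize the expectation of $\operatorname{dist}^\beta$. For $\beta>2$, the proof of Lemma 2 applies to this semiconcave function. On $S^n$ with $n\geq 2$ and $E=v^\perp$, the test integral is a positive multiple of
$$\int_0^\pi r^{\beta-2}\cos r\,\sin^{n-2}r\,dr .$$
It vanishes for $\beta=2$ and is negative for $\beta>2$. So on spheres Theorem 2 fails, even locally, for every order $\beta>2$.

## 4 The case of higher rank

**Theorem 4 (Failure in higher rank)**
*Let $M$ be an irreducible, compact, simply connected symmetric space of rank $\ell\ge2$. There exists $\Gamma>0$ such that $x$ is not a Karcher mean of $N_{(x,\Gamma)}$.*

The proof depends on the restricted root system. We treat the reduced systems here, and the systems $BC_\ell$ in Appendix B. All three arguments exploit the positivity of the Taylor coefficients of $k$.

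### 4.1 Types $A$, $B$, $C$, $D$, $E_6$ and $E_7$

For these systems there is $v\in\mathfrak a$ on which every root takes the value $0$ or $\pm1$, the highest root taking the value $1$. We work in the non-compact dual $\mathfrak g=\mathfrak k\oplus\mathfrak p$, with Killing form $\mathcal B$, where $R_y=(\operatorname{ad}y)^2|_{\mathfrak p}$.

The operator $\operatorname{ad}v$ defines a grading $\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$. Let $E=\mathfrak p\cap(\mathfrak g_1\oplus\mathfrak g_{-1})$, so that $\mathcal B(v,v)=2\dim E$. We claim that
$$\operatorname{tr}(\operatorname{ad}y)^{2j}\ \le\ \mathcal B\big((\operatorname{ad}y)^{2j}v,v\big)\qquad(y\in E,\ j\ge1).\tag{6}$$

We use the spectral theorem for positive Jordan triples [Loos, 1977, §3 and §11]. It states that every $y\in E$ can be written $\sum y_i(e_i+f_i)$, where the $(e_i,h_i,f_i)$ are mutually commuting standard $\mathfrak{sl}_2$-triples, with $e_i\in\mathfrak g_1$, $f_i\in\mathfrak g_{-1}$ and $h_i\in\mathfrak p$.

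The vector $v_0=v-\frac12\sum h_i$ commutes with all the triples. Hence $(\operatorname{ad}y)^{2j}v=\frac12\sum(2y_i)^{2j}h_i$, and the right side of (6) is
$$\tfrac14\sum_i(2y_i)^{2j}\operatorname{tr}(\operatorname{ad}h_i)^2 .$$

On the other hand, $y$ is conjugate in $\mathfrak g$ to $\sum y_ih_i$. Consider the joint eigenvalues $(n_i;\nu)$ of the $\operatorname{ad}h_i$ and of $\operatorname{ad}v_0$. The $n_i$ are integers, and the list of eigenvalues is invariant under a change of sign of any $n_i$. Since $|\nu+\frac12\sum n_i|\le1$, we get $\sum|n_i|\le2$. It thus suffices to check, in three cases, that the average over the signs of $(\sum\pm y_in_i)^{2j}$ is at most $\frac14\sum(2y_i)^{2j}n_i^2$.

- If one $|n_i|$ equals $2$, there is equality.
- If a single $|n_i|$ equals $1$, the inequality reads $1\le4^{j-1}$. It is strict for $j\ge2$.
- If two of them equal $1$, it is Clarkson's inequality $(s+t)^{2j}+(s-t)^{2j}\le2^{2j-1}(s^{2j}+t^{2j})$.

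This proves (6). Now take for $y$ a non-zero multiple of $e+f$, where $e$ is a root vector of the highest root. Since the root system is irreducible of rank at least two, some root takes the value $1$ on the corresponding coroot. The second case occurs, and (6) is strict for $j\ge2$.

We have $\operatorname{tr}(\operatorname{ad}y)^{2j}=2\operatorname{tr}R_y^j$. Summing (6) with the coefficients of $k$ gives, for $\hat v=v/|v|$,
$$\operatorname{tr}T_y\le\dim E\ \langle T_y\hat v,\hat v\rangle\qquad\text{on }E\cap D,$$
with strict inequality on a non-empty open set. Equation (1) with $\varphi=1$ then yields $\int_{E\cap D}\langle H_y\hat v,\hat v\rangle J<0$, and Lemma 2(b) applies. ■

**Example on SU(3).** Here $E=\mathbb C^2$ consists of the off-diagonal entries of the first row and column, and $v$ is proportional to $i\operatorname{diag}(2,-1,-1)$. If $y\in E$ has eigenvalues $0$ and $\pm is$, then
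$$\operatorname{tr}T_y=2k(2s)+4k(s),\qquad \dim E\,\langle T_y\hat v,\hat v\rangle=3k(2s).$$
The failure comes from the elementary inequality $k(2s)>4k(s)$.

### 4.2 Types $G_2$, $F_4$ and $E_8$

Here we perturb the uniform law. Let $u,v\in\mathfrak a$ be orthonormal, and write $y_u=\langle y,u\rangle$ and $y_v=\langle y,v\rangle$. Take $\Gamma=\varepsilon uu^T+\varepsilon^2\mathrm{Id}$. Equation (2), with $\varphi=y_v$ and $\varphi=y_u^2y_v$, gives
$$\int_D\langle H_yv,v\rangle fJ=-\varepsilon\int_Dy_uy_v\langle T_yu,v\rangle J+O(\varepsilon^2).$$
By Lemma 2(a), it is enough to show that the $K$-average of $y_uy_v\langle T_yu,v\rangle$ is positive for almost every $y\in\mathfrak a\cap D$. This average is
$$\sum_\alpha k(\alpha(y))\sum_e\omega(y,e),\qquad \omega(y,e)=\int_K\langle y,\kappa u\rangle\langle y,\kappa v\rangle\langle e,\kappa u\rangle\langle e,\kappa v\rangle\,d\kappa,$$
where $e$ runs over an orthonormal basis of $\mathfrak p_\alpha$.

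The Weyl groups of these three types have no invariant quartic other than the multiples of $|y|^4$. By Chevalley's restriction theorem, neither has $K$. So the $K$-average of $y_u^2y_v^2$ is $|y|^4/(n(n+2))$. Polarizing this identity, we obtain for a unit vector $e\perp y$
$$6\,\omega(y,e)=\frac{2|y|^2}{n(n+2)}-\Theta(y\wedge e),\qquad \Theta(\xi)=\int_K\langle\xi,\kappa u\wedge\kappa v\rangle^2d\kappa .\tag{7}$$

**The tensor $\Theta$.** This quadratic form comes from an invariant algebraic curvature operator on $\Lambda^2\mathfrak p$. The operator vanishes on $\mathfrak k\subset\Lambda^2\mathfrak p$, because $[u,v]=0$, and $\Theta(u\wedge v)>0$. We scale the metric so that the long roots have length one, and write $\mathcal R$ for the curvature operator of $M$. The decompositions of $\Lambda^2\mathfrak p$ used below are classical [Wang and Ziller, 1993].

For the groups $G_2$, $F_4$, $E_8$ and for $E_8/\mathrm{Spin}(16)$, both $\mathfrak k$ and its complement in $\Lambda^2\mathfrak p$ are irreducible. Hence $\Theta=t_0\mathrm{Id}-t_1\mathcal R$ with $t_1>0$. We set $t_2=0$ in this case.

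The five other spaces are quaternion-Kähler, with $\mathfrak k=\mathfrak{sp}(1)\oplus\mathfrak k'$ and a quaternionic structure $I_1,I_2,I_3$. The space $\Lambda^2\mathfrak p$ then has four inequivalent irreducible summands. The invariant 4-form violates the Bianchi identity, so the invariant curvature operators form a space of dimension at most three. Therefore
$$\Theta=t_0\mathrm{Id}-t_1\mathcal R-t_2\mathcal R_Q,\qquad\mathcal R_Q=\mathcal R_{\mathbb{HP}^{n/4}}-\mathrm{Id}.$$
The operator $\mathcal R_Q$ has sectional curvature $3\sum\langle I_iy,e\rangle^2$. Its eigenvalues are $n-1$ on $\mathfrak{sp}(1)$ and $3$ on $\mathfrak k'$.

Let $\mathrm{Ric}=\sum m_\alpha|\alpha|^2/\ell$ be the Einstein constant. The eigenvalue of $\mathcal R$ on $\mathfrak{sp}(1)$ is $\lambda_1=n\,\mathrm{Ric}/(n+8)$ [Besse, 1987, ch. 14]. Its eigenvalue $\lambda_2$ on $\mathfrak k'$ follows from $\operatorname{tr}\mathcal R=n\,\mathrm{Ric}/2$. Since $\Theta$ vanishes on both ideals, $t_2/t_1=(\lambda_2-\lambda_1)/(n-4)$.

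| $G$ | $G_2$ | $F_4$ | $E_6$ | $E_7$ | $E_8$ |
|---|---|---|---|---|---|
| root system | $G_2$ | $F_4$ | $F_4$ | $F_4$ | $F_4$ |
| $n$ | 8 | 28 | 40 | 64 | 112 |
| $\lambda_1,\ \lambda_2$ | 1, 5/3 | 7/2, 5/2 | 5, 3 | 8, 4 | 14, 6 |
| $t_2/t_1$ | 1/6 | −1/24 | −1/18 | −1/15 | −2/27 |

Again $t_1>0$, because $0<\Theta(u\wedge v)=t_0=t_1\lambda_2+3t_2$.

For $y\in\mathfrak a$ and $e\in\mathfrak p_\alpha$, the linear form $y\mapsto\langle I_iy,e\rangle$ is a multiple of $\alpha(y)$. Moreover $\sum\langle I_iy,e\rangle^2\le|y|^2$. So in all cases (7) becomes
$$6\sum_e\omega(y,e)=m_\alpha\big(c_\alpha\,\alpha(y)^2-\tau|y|^2\big),\qquad c_\alpha|\alpha|^2=t_1|\alpha|^2+3t_2j_\alpha .$$
Here $\tau$ is a constant, and $j_\alpha\in[0,1]$ depends only on the length of $\alpha$. The short roots have squared length $1/3$ in $G_2$ and $1/2$ in $F_4$. The table then shows that $c_\alpha>0$, and that $c_\alpha|\alpha|^2$ is larger for long roots than for short ones.

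**Conclusion.** We sum separately over the long and the short positive roots. For each of these two classes, define
$$Q=m\sum\alpha(y)^2\big(c\,\alpha(y)^2-\tau|y|^2\big)=m|y|^2\left(\frac{3c|\alpha|^2}{\ell+2}-\tau\right)\sum\alpha(y)^2 .$$
The second expression holds because $\sum\alpha(y)^4$ is a multiple of $|y|^4$.

The sum $Q_{\rm long}+Q_{\rm short}$ is six times the $K$-average of $y_uy_v\langle R_yu,v\rangle$, so it is a multiple of $|y|^4$. Now $\langle R_yu,v\rangle$ does not depend on the component of $y$ in $\mathfrak a$. The polynomial therefore has zero mean under the standard Gaussian of $\mathfrak p$, and $Q_{\rm long}+Q_{\rm short}=0$. The comparison of the $c_\alpha|\alpha|^2$ then gives $Q_{\rm long}\ge0$.

Let $\bar g$ be the average of $g(\alpha(y))$ over a class, with weights $\alpha(y)^2$. Both $g$ and $c\alpha^2$ increase with $\alpha^2$. Chebyshev's sum inequality in each class gives, for almost every $y$,
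$$\sum_\alpha m_\alpha k(\alpha(y))\big(c_\alpha\alpha(y)^2-\tau|y|^2\big)\ >\ (\bar g_{\rm long}-\bar g_{\rm short})\,Q_{\rm long}.$$
For $E_8$ there is a single class and the right side is zero. For $G_2$ and $F_4$, the function $g$ is convex in $\alpha^2$, and Jensen's inequality gives
$$\bar g_{\rm long}\ge g\left(\sqrt{3/(\ell+2)}\,|y|\right)\ge g\big(|\alpha_{\rm short}|\,|y|\big)\ge\bar g_{\rm short}.$$
The $K$-average is thus positive almost everywhere. ■

## 5 Discussion

On the manifolds of Theorem 2, the Normal law is what it was designed to be. Its centre is its unique Fréchet mean. By Gibbs' inequality, it therefore minimizes the information among the densities with that mean and the same covariance.

On the spaces excluded by Theorem 1, the centre is in general only a location parameter. We found two causes. A negatively curved factor can push mass away from the centre through a correlation. In an irreducible compact space of higher rank, curvature alone is enough. All our counterexamples are widely spread in some directions, so they do not contradict the small variance approximations of [Pennec, 2004].

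Two questions remain. We have not proved that the local minimum of Theorem 3 is global on complex and quaternionic projective spaces or on the Cayley plane. We have also not classified the spaces that are not simply connected, such as $\mathrm{SO}(n)$ for $n\ge4$ or the general flat tori. There the cut locus has codimension one and contributes to the Hessian.

## A Two lemmas for the sphere

### A.1 Proof of Lemma 3

Let $\omega(\phi)=|\sin\phi|^\kappa$. Let $m(r)=2\int_0^{\delta(r)}\omega$ be the weight, modulo $\pi$, of the part of the circle of radius $r$ outside $\mathcal C$. It is continuous and piecewise smooth. For $r>r_1$ and as long as the circle meets $\mathcal C$, this part consists, for all but finitely many $r$, of arcs $(\phi_-,\phi_+)$ of half-length $d<\pi/2$.

**Growth of an arc.** We compare an edge with the chord, as in [Fefferman et al., 1972]. The line of the edge through an endpoint cuts off a cap contained in the arc, of half-length $d'\le d$. So the endpoint moves outwards at angular speed $\cot d'/r\ge\cot d/r$. Therefore
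$$r\,m'(r)\ \ge\ \sum_{\rm arcs}\mathcal E,\qquad\mathcal E=\big(\omega(\phi_+)+\omega(\phi_-)\big)\cot d .$$

**Sliding an arc.** Among arcs of a given weight, $\mathcal E$ is smallest for the arc centred at $0$. This is clear for $\kappa=0$. For $\kappa\ge1$, slide the arc with $d\phi_\pm/d\mu=1/\omega(\phi_\pm)$, its midpoint going from $0$ to $\pi/2$. By symmetry this reaches every position. The ratio $\xi=\sin\phi_-/\sin\phi_+$ stays in $[-1,1]$, and for $\xi\ne0$ we find
$$2\sin^2d\ \frac{d\mathcal E}{d\mu}=\kappa\left(\xi^{-1}-\xi\right)+|\xi|^{-\kappa}-|\xi|^\kappa .$$
This is non-negative for $\xi>0$. For $\xi=-e^{-s}$ it equals $2(\sinh\kappa s-\kappa\sinh s)\ge0$.

**Merging the arcs.** Let $I(m)=2\omega(d)\cot d$ be the value of $\mathcal E$ for the centred arc of weight $m$. Then $I'(m)=(\kappa-1)\cot^2d-1$. So the non-negative function $I$ is concave for $\kappa\ge1$ and decreasing for $\kappa=0$. In both cases it is subadditive.

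We conclude that $rm'\ge I(m)$, that is $r\delta'\ge\cot\delta$, or $(r\cos\delta)'\le0$. Once the circle has left $\mathcal C$, we have $\bar a=0$. ■

### A.2 Proof of Lemma 4

Let $\lambda=(1/r-\cot r)/\sin r>0$. We have
$$\partial_\rho(c_0\pm u)=-\frac{\rho}{w(r)}\,(\cos\tau\pm\lambda u).$$
Hence $\partial_\rho A_\tau=-\rho\,\mathcal N(u)/(2w(r))$, where by (5), with $\sigma=\cosh s+c_0$,
$$\mathcal N(u)=-\Psi'(c_0+u)(\cos\tau+\lambda u)+\Psi'(c_0-u)(\cos\tau-\lambda u)=2u\int_0^\infty\frac{\lambda\sigma-\cos\tau}{\sigma^2-u^2}\,ds .$$
We must show that $\mathcal N(u)\ge0$ for $0\le u<u_1$, where $u_1=\sin\tau\sin r\le1+c_0$.

If $r+\tau\ge\pi$, then $\lambda\sigma\ge\lambda u_1\ge-\cot r\sin\tau\ge\cos\tau$, and the integrand is non-negative.

Suppose now that $r+\tau<\pi$, so that $u_1<1+c_0$. The numerator changes sign at most once, from negative to positive. The ratio $(\sigma^2-u_1^2)/(\sigma^2-u^2)$ is positive and increases with $\sigma$. It is thus enough to show that $\mathcal N(u_1)\ge0$. We have
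$$c_0\pm u_1=\cos(r\mp\tau),\qquad\cos\tau\pm\lambda u_1=\frac{\sin(r\mp\tau)}{\sin r}\pm\frac{\sin\tau}r,$$
which gives
$$\mathcal N(u_1)=\frac{\sin\tau}{r}\big[w(r+\tau)+w(r-\tau)-2w(r)w(\tau)\big].$$
The coefficients of $\log w$ are positive, and $(r+\tau)^{2j}+(r-\tau)^{2j}\ge2r^{2j}+2\tau^{2j}$. Hence $w(r+\tau)w(r-\tau)\ge w(r)^2w(\tau)^2$. The inequality of arithmetic and geometric means concludes. ■

## B Proof of Theorem 4 for the systems $BC_\ell$

### B.1 A normal form

The roots are $\theta_i\pm\theta_j$, $\theta_i$ and $2\theta_i$, with multiplicities $a$, $b$ and $b'$. Let $v\in\mathfrak a$ be the unit vector $\theta=(1,0,\dots,0)$, and set
$$S=\mathbb Rv\oplus\ker(R_v-4),\qquad V=\ker(R_v-1),\qquad E=S\oplus V,\qquad b''=b+2a(\ell-2).$$
Then $\dim S=b'+1$ and $\dim V=b''+2a$. There are four families, where $q>\ell$.

| $\mathfrak p$ | $V$ | $(a,b,b')$ | $(\mu,\mu',\nu)$ |
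|---|---|---|---|
| $\ell\times q$ matrices over $\mathbb C$ | $\mathbb C^{q-1}\oplus\mathbb C^{\ell-1}$ | $(2,\,2q-2\ell,\,1)$ | $(2q-3,\,2\ell-3,\,0)$ |
| $\ell\times q$ matrices over $\mathbb H$ | $\mathbb H^{q-1}\oplus\mathbb H^{\ell-1}$ | $(4,\,4q-4\ell,\,3)$ | $(4q-5,\,4\ell-5,\,0)$ |
| $\Lambda^2\mathbb C^{2\ell+1}$ | $\mathbb C^2\otimes\mathbb C^{2\ell-1}$ | $(4,4,1)$ | $(4\ell-5,\,4\ell-5,\,2)$ |
| $\Lambda^{\rm even}\mathbb C^5$, $\ell=2$ | $\Lambda^2\mathbb C^5$ | $(6,8,1)$ | $(5,5,4)$ |

Apply polar coordinates on $S$, and polar coordinates or the singular value decomposition on $V$. Under the subgroup of $K$ preserving $S$, every vector of $E$ is conjugate to
$$y=\begin{pmatrix}A&B\\C&0\end{pmatrix},\qquad A,B,C\ge0 .$$
This matrix lies in a totally geodesic copy of the complex $2\times2$ matrices, on which $R_yz=yy^*z+zy^*y-2yz^*y$. The matrix units $E_{11},E_{12},E_{21},E_{22}$ are the following.

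- In the first two families they form the upper left block. Over $\mathbb H$ there is one such copy for each imaginary unit.
- In the third they are $e_1\wedge e_2$, $e_1\wedge e_3$, $e_4\wedge e_2$ and $e_4\wedge e_3$.
- In the fourth they are $1$, $e_1\wedge e_2$, $e_3\wedge e_4$ and $\pm e_1\wedge e_2\wedge e_3\wedge e_4$.

Here $\mathbb CE_{11}\subset S$, the units $E_{12}$ and $E_{21}$ lie in $V$, and $E_{22}\perp E$. Put $u_\pm=B\pm C$. In these coordinates, the Lebesgue measure of $E$ has density proportional to
$$A^{b'}B^\mu C^{\mu'}|u_+u_-|^\nu,\qquad\text{with}\quad\mu+\mu'+2\nu+2=\dim V .$$

The singular values of $y$ are $\theta_{1,2}=\frac12(\alpha_+\pm\alpha_-)$, where $\alpha_\pm^2=A^2+u_\pm^2$. Therefore
$$\Phi:=-\log J=a\sum_\pm\log w(\alpha_\pm)+\sum_{i=1,2}\big(b''\log w(\theta_i)+b'\log w(2\theta_i)\big).$$
We write $k_\pm=k(\alpha_\pm)$, $g_\pm=g(\alpha_\pm)$, $\bar g=\frac12(g_++g_-)$ and $\Delta=\alpha_+\alpha_-=\theta_1^2-\theta_2^2$.

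### B.2 The Hessian and an auxiliary field

The real $2\times2$ matrices split into two orthogonal planes, with coordinates $(z_{11}\mp z_{22},\,z_{12}\pm z_{21})$. In these planes, $y$ has coordinates $(A,u_\pm)$ and $E_{11}$ has coordinates $(1,0)$.

In each plane, let $\hat y_\pm$ be the unit vector along $y$ and $\hat y_\pm^\perp$ a unit vector orthogonal to it. By reduction to a diagonal $y$, the eigenvalues of $R_y$ are:

- $0$ on $\hat y_\pm$;
- $\alpha_\pm^2$ on $\hat y_\pm^\perp$, and $\alpha_\mp^2$ on $i\hat y_\pm^\perp$;
- $4\theta_1^2$ on $i(\hat y_++\hat y_-)$, and $4\theta_2^2$ on $i(\hat y_+-\hat y_-)$.

Let $T_{\rm re}$ and $T_{\rm im}$ be the values of the quadratic form $T_y$ at $E_{11}$ and $iE_{11}$. We obtain
$$T_{\rm re}=\tfrac12\big(g_+u_+^2+g_-u_-^2\big),$$
$$T_{\rm im}-T_{\rm re}=\frac{A^2}{\Delta^2}\Big[\theta_1^2k(2\theta_1)+\theta_2^2k(2\theta_2)-2\theta_1\theta_2(k_+-k_-)\Big],$$
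$$\operatorname{tr}_SH_y=(b'+1)(1-T_{\rm re})-b'(T_{\rm im}-T_{\rm re}).$$

Consider the equivariant vector field $Y=P_EH_yP_Sy$ on $E\cap D$. In the normal form it reads
$$Y=A(1-T_{\rm re})\,\partial_A+A^2g_+u_+\,\partial_{u_+}+A^2g_-u_-\,\partial_{u_-}.$$
The field $JY$ is entire. It vanishes on the boundary $2\theta_1=\pi$, since there $J=0$ and $g_\pm$ are finite on the dense subset $\theta_2<\pi/2$. Hence $\int_{E\cap D}\operatorname{div}(JY)=0$. We shall prove that
$$\operatorname{div}Y-Y(\Phi)\ >\ \operatorname{tr}_SH_y\qquad\text{almost everywhere on }E\cap D.\tag{8}$$
It follows that $\int_{E\cap D}\operatorname{tr}_SH_y\,J<0$, so Lemma 2(b) applies to some vector of $S$.

### B.3 Proof of inequality (8)

Let $g'_\pm>0$ denote the derivative of $g$ with respect to $\alpha^2$ at $\alpha_\pm$. With the density of Section B.1,
$$\operatorname{div}Y=(b'+1)(1-T_{\rm re})+A^2\Big[\sum_\pm g'_\pm u_\pm^2+\bar g\dim V+\tfrac12(g_+-g_-)\Big(\mu\frac CB+\mu'\frac BC\Big)\Big].$$
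Since $g_+\ge g_-$, the bracket is larger than $\bar g\dim V$.

Next, let $\eta=g_+u_+^2-g_-u_-^2\ge0$ and $\Phi_\pm=\partial\Phi/\partial(\alpha_\pm^2)$. We have $Y(\alpha_\pm^2)=A^2(2\pm\eta)$, so that
$$Y(\Phi)=A^2\big[2(\Phi_++\Phi_-)-\eta(\Phi_--\Phi_+)\big],$$
$$2(\Phi_++\Phi_-)=2a\bar g+b''\,\frac{k(\theta_1)-k(\theta_2)}\Delta+b'\,\frac{k(2\theta_1)-k(2\theta_2)}\Delta .$$
Thus the difference of the two sides of (8) is larger than $A^2(b''Z_1+b'Z_2/\Delta^2+\eta Z_3)$, where
$$Z_1=\bar g-\frac{k(\theta_1)-k(\theta_2)}\Delta,$$
$$Z_2=\theta_2^2k(2\theta_1)+\theta_1^2k(2\theta_2)-2\theta_1\theta_2(k_+-k_-),$$
$$Z_3=\Phi_--\Phi_+ .$$
The first two are linear in $k$, and the third is linear in $\log w$. So it suffices to check that they are non-negative when these functions are replaced by a monomial $\alpha^{2j}$, $j\ge1$. Write $X_i=\theta_i^2$.

**First term.** We have
$$Z_1=\sum_{i=0}^{j-1}\left[\binom{2j-2}{2i}-1\right]X_1^{j-1-i}X_2^i\ \ge0 .$$

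**Second term.** We have
$$Z_2=X_1X_2\left[4^j\big(X_1^{j-1}+X_2^{j-1}\big)-4\sum_{i=0}^{j-1}\binom{2j}{2i+1}X_1^{j-1-i}X_2^i\right].$$
The binomial coefficients are symmetric under $i\mapsto j-1-i$, and their sum is $2^{2j-1}$. Each symmetrized monomial is at most $\frac12(X_1^{j-1}+X_2^{j-1})$. Hence $Z_2\ge0$.

**Third term.** It vanishes for $j=1$. For $j\ge2$, applying $\partial/\partial(\alpha_-^2)-\partial/\partial(\alpha_+^2)$ to $(\alpha_++\alpha_-)^{2j}+(\alpha_+-\alpha_-)^{2j}$ gives
$$2j(\alpha_+^2-\alpha_-^2)\sum_{i=0}^{j-2}\binom{2j-2}{2i+1}\alpha_+^{2(j-2-i)}\alpha_-^{2i}\ \ge\ 4j(j-1)\big(\alpha_+^{2j-2}-\alpha_-^{2j-2}\big).$$
Therefore
$$Z_3\ \ge\ j\big(\alpha_+^{2j-2}-\alpha_-^{2j-2}\big)\Big[4(j-1)\big(b'+4^{-j}b''\big)-a\Big].$$
For $j\ge3$ the bracket is at least $8b'-a>0$. For $j=2$ it is $4b'+b''/4-a$, which is non-negative in the four families of the table, with equality in the last one. This proves (8), and completes the proof of Theorem 4. ■
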